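\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sg}{\underline{\sigma}^2}
\newcommand{\one}{\mathbf{1}}

\title{Generalization Bounds of SGD in Homogeneous Networks:\\ Arbitrary Stepsize Schedules and Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability bounds for non-convex SGD normally need stepsizes of order $1/t$. For $H$-homogeneous networks with $H>2$, \citet{ma} showed that certain larger stepsizes, computed from the current weight norm, also generalize, provided that the training loss stays bounded below. This paper proves a bound for every deterministic schedule and removes that proviso. The bound is polynomial in the sum of the stepsizes. After a polylogarithmic warm-up, it covers constant and polynomially growing stepsizes. At the stepsize order of Ma et al., it raises the admissible number of passes to the fourth power. It also allows polynomially many passes for losses with convex kinks. A lower bound on the generalization gap shows that the exponent of the resulting training horizon is optimal.
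\end{abstract}

\section{Introduction}

Algorithmic stability bounds the generalization gap of stochastic gradient descent (SGD) by the influence of one training sample \citep{be,hrs}. On a non-convex $\beta$-smooth loss, this influence may grow by the factor $\exp(\beta\sum_t\eta_t)$. The classical multi-pass guarantees therefore take $\eta_t=O(1/t)$, which excludes the usual constant and slowly decaying schedules.

\citet{ma} relaxed this requirement for $H$-homogeneous networks, which satisfy $\Phi(cw;X)=c^H\Phi(w;X)$ for $c>0$. They train with the loss $\max\{0,-Y\Phi\}$ and measure the gap at $w/\|w\|$. Their loss is Lipschitz and at most $\bar\sigma^2$ on the unit sphere, its gradient is within $\gamma_0$ of a $\beta_0$-Lipschitz gradient, and the best population loss is $\sg>0$. For $H>2$, their Theorem~1 bounds the expected gap after $T$ steps on $n$ samples by a quantity of order
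\begin{equation}\label{eq:old}
\frac{T^{\frac{m_1}{m_1+1}}}{n}+\Big(\gamma_0^{1/m_1}\frac Tn\Big)^{\frac{m_1}{m_1+1}},
\qquad m_1=\frac{4c_2}{\sg}\Big(\bar\sigma^2+\frac{\beta_0}{H}\Big),\quad c_2\ge1 .
\end{equation}
That theorem has three limitations. (a) It asserts only that suitable stepsizes with $\E\eta_t=\Omega(t^{(H-4)/2})$ exist, and these are random functions of the trajectory. (b) It assumes that the training loss never falls below $\sg/2$, which is itself a claim that SGD does not overfit. (c) The kink of $\max\{0,\cdot\}$ generally makes $\gamma_0$ a constant, and then \eqref{eq:old} is informative only for $T=O(n)$. This paper addresses all three, improves the rate, and determines the best possible exponent.

\subsection{The Results in More Detail}

Theorem~\ref{thm:main} applies to plain SGD with any deterministic schedule. For stepsizes of order $t^{p-1}$ with any $p>0$, preceded by a short warm-up, it gives for $T\ge n$
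\begin{equation}\label{eq:new}
|\text{expected gap}|\le C\,\frac{K_m(T)}{n},\qquad
K_m(T)=T^{\frac m{m+1}}+(J^{1/m}T)^{\frac{2m}{2m+1}}+\gamma^{1/m}T .
\end{equation}
Here $J$ bounds all jumps of the gradient, $\gamma$ bounds only the concave ones, and $\beta$ bounds the negative curvature. The exponent $m$ is any number larger than $\max\{1,m_0\}$, where
\[
m_0=\frac{p}{H-2}\Big(1+\frac{\beta}{H\sg}\Big).
\]
For smooth losses, any $m>m_0$ is allowed. Under the regularity conditions of \citet{ma} and at their stepsize order, one may take $m=m_1/4$.

\textbf{Further Findings.}
\emph{First}, Theorem~\ref{thm:lower} gives a lower bound with exponent $m_0$ that contains all three terms of \eqref{eq:new}. \emph{Second}, smooth losses need no warm-up for small constant or decaying stepsizes (Corollary~\ref{cor:nowarm}). \emph{Third}, Theorem~\ref{thm:main} still controls early-stopped SGD when $\sg=0$.

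\textbf{Key Ideas of the Proof.}
Each step increases $\|w\|^{2-H}$ by about $H(H-2)\eta_t$ times the sampled loss. The stepsize seen on the sphere is thus of order $\eta_t/\sum_{s\le t}\eta_s$, as long as the training loss is bounded below. To avoid assuming this, we study an auxiliary algorithm that projects onto a shrinking ball. It is stable on every dataset, so its training loss stays close to its population loss. Its norm then shrinks faster than the ball, so with high probability it never projects and equals plain SGD.

\subsection{Related Works}

\begin{table}[t]
\centering\small
\caption{Guarantees for homogeneous networks. Passes are compared at stepsize order $t^{(H-4)/2}$, where $m_0<m_1/4$.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & \citet{ma} & This paper\\
\midrule
Stepsize & computed from $\|w_t\|$ & any schedule, with warm-up\\
Training loss assumed bounded below & yes & no\\
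Passes, smooth loss & $o(n^{1/m_1})$ & $n^{1/m_0-o(1)}$\\
Passes, convex kinks of constant size & $O(1)$ & $n^{1/(2m_0)-o(1)}$\\
Matching lower bound & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Stability under Non-convex Training.}
The coupling argument and the rate form $T^{m/(m+1)}/n$ are due to \citet{hrs}. We also use the squared-distance recursion of \citet{bassily} for non-smooth losses and the second-moment argument of \citet{be}. Approximate smoothness was studied by \citet{xiao}. \citet{lei} treats weakly convex losses through a gradient-based metric, for $T=o(n)$. For stepsizes $a/(\beta t)$, \citet{zhang} state stability bounds of order $T^a/n^{1+a}$, up to a logarithm. Theorem~\ref{thm:lower} excludes a bound of that form in the present setting, already at $T=n$.

\textbf{Homogeneous Neural Networks.}
\citet{paquin} study stability for normalized losses. The closest work is \citet{ma}, from which we take the setting and the observation that a shrinking norm reduces the effective stepsize; Table~\ref{tab} gives a comparison. \citet{arora} showed that the weight norm tunes the effective stepsize automatically in the optimization of scale-invariant models.

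\textbf{Lower Bounds.}
Storing the sample in the iterate and then steering toward a point that overfits is a strategy from stochastic convex optimization \citep{feldman,amir,vansover}. Activating a fresh coordinate at each step through a convex kink appears in \citet{bassily} and \citet{amir}. Our construction combines these ideas with a smooth encoder built from the tensor-product feature map of \citet{ss}.

\section{Homogeneity}

\textbf{Data and Algorithm.}
The dataset $S=(z_1,\dots,z_n)$, $n\ge2$, consists of i.i.d.\ samples $z=(X,Y)$. Write $\cL(w)=\E_z\ell(w;z)$ and $\hL(w)=\frac1n\sum_i\ell(w;z_i)$. Let $g(w;z)$ be the gradient used in training. It equals $\nabla\ell(w;z)$ almost everywhere and follows a fixed convention at kinks. SGD draws independent uniform indices $i_t\in[n]$ and sets
\[
w_t=w_{t-1}-\eta_t\,g(w_{t-1};z_{i_t}),\qquad t=1,\dots,T .
\]
As in \citet{ma}, the gap is evaluated on the unit sphere:
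\[
v_t=w_t/\|w_t\|,\qquad \Delta_t=\cL(v_t)-\hL(v_t),\qquad \sg=\inf_{\|v\|=1}\cL(v).
\]
If $w_t=0$, put $v_t=v_{t-1}$. Throughout, $q=H-2>0$. The initialization is independent of the data and indices, and $\|w_0\|=1$. Another initial norm amounts to replacing $\eta_t$ by $\eta_t\|w_0\|^q$.

\textbf{The Schedule.}
For a loss level $\lambda>0$, define
\[
A=Hq\lambda,\qquad \Gamma_t=1+A\sum_{s\le t}\eta_s,\qquad a_t=\frac{\eta_t}{\Gamma_{t-1}},\qquad \bar a_t=\max_{t\le s\le T}a_s,\qquad \bar a=\bar a_1 .
\]
Thus $\Gamma_t=(1+Aa_t)\Gamma_{t-1}$. If every sampled loss on the sphere equaled $\lambda$, then $\|w_t\|^{-q}$ would be about $\Gamma_t$ and the effective stepsize about $a_t$. Small $\bar a$ is a warm-up condition: each stepsize is small relative to one plus the sum of its predecessors.

\section{Generalization Under Homogeneity}

This section states the assumptions and the general bound, and then specializes to polynomial stepsizes. All proofs are in the appendix.

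\subsection{Assumptions}

\begin{assumption}[Homogeneous, Lipschitz]\label{as:1}
For every $z$, the loss is non-negative, and for all $w$ and $c>0$,
\[
\ell(cw;z)=c^H\ell(w;z),\qquad g(cw;z)=c^{H-1}g(w;z),\qquad \langle w,g(w;z)\rangle=H\ell(w;z).
\]
On the unit ball, $\ell(\cdot;z)$ is $L$-Lipschitz and $\|g(\cdot;z)\|\le L$.
\end{assumption}

The two identities for $g$ are the usual consequences of homogeneity and are also used by \citet{ma}. They give $0\le\ell\le L/H$ on the sphere.

\begin{assumption}[One-Sided Approximate Smoothness]\label{as:2}
There are $B,\beta,J,\gamma\ge0$ such that, for every $z$ and all $w,w'$ in the unit ball,
\begin{align*}
\|g(w;z)-g(w';z)\|&\le B\|w-w'\|+J,\\
\langle g(w;z)-g(w';z),w-w'\rangle&\ge-\beta\|w-w'\|^2-\gamma\|w-w'\|.
\end{align*}
\end{assumption}

\begin{proposition}\label{prop:ass}
Let Assumption~\ref{as:1} hold.

(a) Suppose, as \citet{ma} do, that for each $z$ there is a globally $\beta_0$-smooth $\bar\ell$ with $\|g-\nabla\bar\ell\|\le\gamma_0$ on the unit sphere. If $\gamma_0\le1$, then Assumption~\ref{as:2} holds with $J=\gamma=2\gamma_0$, $B=\beta_0+(H-1)L$ and $\beta=\frac32\beta_0+C\sqrt{\gamma_0}$, where $C=C(H,L,\beta_0)$.

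(b) Suppose $\ell=\max\{0,-Y\Phi\}$ and $g=-Y\nabla\Phi\,\one\{Y\Phi<0\}$, where $\nabla\Phi$ is $\beta$-Lipschitz on the unit ball. Then Assumption~\ref{as:2} holds with this $\beta$ and with $B=0$, $J=2L$, $\gamma=0$.
\end{proposition}

In case (b), the gradient jumps by $\|\nabla\Phi\|$ across $\{\Phi=0\}$. This forces $\gamma_0\ge\|\nabla\Phi\|/2$ at such points of the sphere, although $\gamma=0$.

\subsection{Generalization Under Arbitrary Schedules}

Let $\tau$ be the first time a given index is drawn, so that $\PP(\tau=t)=\frac1n(1-\frac1n)^{t-1}$. Put
\[
\kappa_0=\frac1q+\frac\beta A=\frac{1}{H-2}\Big(1+\frac{\beta}{H\lambda}\Big),\qquad
T_\lambda=\inf\{t\ge0:\ \cL(v_t)<\lambda\text{ and }\hL(v_t)<\lambda\}.
\]

\begin{theorem}[Generalization Under Arbitrary Schedules]\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $H>2$, and fix $\lambda>0$ and $\kappa>\kappa_0$. There are $C,c>0$, depending only on $H,L,B,\beta,\lambda,\kappa$, with the following property. For any $n$, $T$ and deterministic $\eta_1,\dots,\eta_T\ge0$, define
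\begin{align*}
G_t&=\one\{\tau\le t\}\Big(\frac{\Gamma_t}{\Gamma_\tau}\Big)^{\kappa}\Big(a_\tau+\frac1n+J\sqrt{\bar a_\tau}+\gamma\Big),\\
R&=\E\log(1+G_T)+(1+\log\Gamma_T)\Big(\frac1n+e^{-c/\bar a}\Big).
\end{align*}
Then
\[
|\E\Delta_T|\le CR+\frac{2L}{H}\PP(T_\lambda<T)
\qquad\text{and}\qquad
\E\max_{t\le\min\{T,T_\lambda\}}|\Delta_t|^3\le CR .
\]
In particular, if $\lambda\le\sg$, then $T_\lambda=\infty$ and $|\E\Delta_T|\le CR$.
\end{theorem}

\textbf{Remark: Polynomial Dependence on the Stepsizes.}
Suppose $J=\gamma=0$, $\lambda=\sg>0$ and $\bar a\le c/\log n$. Since $\sum_ta_t\Gamma_t^{-\kappa}=O(1)$, the theorem gives $|\E\Delta_T|\le C(1+\sum_t\eta_t)^\kappa/n$. The schedule need not be monotone.

\textbf{Remark: Zero Optimal Loss.}
If a unit-norm weight can switch off the output layer, then $\sg=0$ and \eqref{eq:old} does not apply. Theorem~\ref{thm:main} still does. Choose any $\lambda>0$, and stop at time $T$ or as soon as $\hL(v_t)<\lambda$. This time is at most $T_\lambda$, so the expected absolute gap of the output is at most $CR^{1/3}$.

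\subsection{Generalization Under Polynomial Stepsizes}

For arbitrary $\eta,p>0$, consider $\eta t^{p-1}$ with a linear warm-up factor:
\begin{equation}\label{eq:sched}
\eta_t=\eta\,t^{p-1}\min\{1,t/W\},\qquad W=\lceil\log^{p+2}n\rceil .
\end{equation}
Write $m_0=p\kappa_0$. Constants may now also depend on $\eta$, $p$ and $m$.

\begin{corollary}\label{cor:poly}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, use \eqref{eq:sched}, and take $m>m_0$ and $\kappa=m/p$. If $m>1$ or $J=\gamma=0$, then
\[
R\le C\,\frac{K_m(T)+W}{n}.
\]
If $m<1$, this holds for all $J,\gamma$ after adding $C(K_m(T)/n)^m$.
\end{corollary}

For $T\ge n$, the term $W$ is absorbed by $K_m(T)$, and $\lambda=\sg$ gives \eqref{eq:new}.

\textbf{Comparison with the Earlier Bound.}
In the setting of \eqref{eq:old}, take $p=(H-2)/2$ and $\lambda=\sg$. For small $\gamma_0$, Proposition~\ref{prop:ass}(a) gives
\[
m_0=\frac12+\frac{3\beta_0}{4H\sg}+O(\sqrt{\gamma_0})<1+\frac{\beta_0}{H\sg}\le\frac{m_1}4 .
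\]
For $\beta_0>0$ we may therefore take $m=m_1/4>1$. Since $J=\gamma$, the middle term of $K_m$ is at most the sum of the other two. Hence
\[
|\E\Delta_T|\le C\,\frac{T^{\frac{m_1}{m_1+4}}+\gamma_0^{4/m_1}T+W}{n}.
\]
When $\gamma_0$ is bounded away from zero, this also holds, by the elementary $O(T/n)$ bound. With $\tilde\gamma=\max\{\gamma_0,1/n\}$, the admissible number of passes rises from $o(\tilde\gamma^{-1/m_1})$ to $o(\tilde\gamma^{-4/m_1})$. The stepsizes are deterministic, and nothing is assumed about the training loss.

\begin{corollary}[No Warm-Up]\label{cor:nowarm}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $J=\gamma=0$. Let $\lambda=\sg>0$, $0<p\le1$ and $m>m_0$. There is $\eta_*>0$, independent of $n$ and $T$, such that $\eta_t=\eta t^{p-1}$ with $0<\eta\le\eta_*$ gives
\[
|\E\Delta_T|\le C\,\frac{T^{\frac m{m+1}}+\log^{2/p}n}{n}.
\]
\end{corollary}

\section{Overfitting Under Homogeneity}

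The next result bounds the generalization gap itself from below, so it limits every method of analysis.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Fix $H>2$ and $\lambda,\beta>0$. There are $L,B$ such that, for all $p,\eta,\varepsilon>0$, the following holds with some $c>0$ and $n_0$. For all $T\ge n\ge n_0$ and $0\le\gamma\le J\le1$, there are a distribution, an initialization and a pair $(\ell,g)$ satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $\sg\ge\lambda$, for which SGD with \eqref{eq:sched} has
\[
\E\Delta_T\ge c\min\Big\{1,\ T^{-\varepsilon}\,\frac{K_{m_0}(T)}n\Big\}.
\]
\end{theorem}

\textbf{Remark: Comparison of Bounds.}
If $J<T^{-1/2}$ or $\gamma<1/T$, the corresponding term of $K_m$ is dominated by the first. Hence $K_m(T)\le CT^\varepsilon K_{m_0}(T)$ for $m$ close to $m_0$, uniformly in $J,\gamma\le1$. When $m_0\ge1$ or $J=\gamma=0$, the worst-case gap for $T\ge n$ is therefore $\min\{1,K_{m_0}(T)/n\}$, up to factors $T^{\pm\varepsilon}$. For every $m_0$, the two bounds identify the training horizon
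\[
T_*=n\Big(\frac1n+\frac J{\sqrt n}+\gamma\Big)^{-1/m_0}.
\]
The gap tends to zero for $T\le T_*^{1-\varepsilon}$, and it can be a positive constant for $T\ge T_*^{1+\varepsilon}$.

\textbf{Remark: Scope.}
Optimality refers to the class of all homogeneous models, which is the class in Theorem~1 of \citet{ma}. The hard instance has the form $\max\{0,-Y\Phi\}$ with $Y=-1$ and $\Phi=\ell$. It has exponential dimension and is not a standard architecture, and its $J$ term uses a particular choice of subgradient. Specific architectures may admit better bounds by other means \citep{golowich}. Hidden ReLU units can make $\gamma$ a constant, in which case our assumptions alone cannot yield polynomially many passes.

\section{Conclusion}

For $H>2$, the weight norm anneals the effective stepsize of SGD by itself. This yields generalization bounds for arbitrary deterministic schedules without an assumption on the training loss. For polynomial schedules, the exponent $m_0$ determines how long SGD can run in the worst case. Extending the mechanism to losses that are not homogeneous, such as the logistic loss, remains open.

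\appendix
\section*{Appendix}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:cor} proves the corollaries and Proposition~\ref{prop:ass}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}. Constants $C,c>0$ may change from line to line.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We define a projected algorithm, prove that it generalizes, and show that it coincides with SGD with high probability.

\subsection{Effective Stepsize}

\begin{lemma}[Norm Iteration]\label{lem:norm}
There are $h_*,C>0$, depending only on $H,L$, with the following property. Let $w\ne0$, $v=w/\|w\|$ and $h=\eta\|w\|^q\le h_*$. Then $w^+=w-\eta g(w;z)$ is non-zero, its direction is within $2Lh$ of $v$, and
\[
\big|\,\|w^+\|^{-q}-\|w\|^{-q}-Hq\,\eta\,\ell(v;z)\big|\le C\eta h .
\]
\end{lemma}

\begin{proof}
By homogeneity, $w^+=\|w\|(v-hg(v;z))$, and
\begin{equation}\label{eq:norm}
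\|v-hg(v;z)\|^2=1-2Hh\,\ell(v;z)+h^2\|g(v;z)\|^2 .
\end{equation}
For small $h$, the $(-q/2)$-th power of this quantity is $1+Hqh\,\ell(v;z)+O(h^2)$. Multiply by $\|w\|^{-q}$ and use $h\|w\|^{-q}=\eta$. The claim on directions follows from
\begin{equation}\label{eq:dir}
\Big\|\frac{x}{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\frac{2\|x-x'\|}{\|x\|}.\qedhere
\end{equation}
\end{proof}

Since $\kappa>1/q+\beta/A$, we can fix $\varepsilon\in(0,\frac12)$ and then $a_*\in(0,h_*/2]$ such that
\begin{equation}\label{eq:choice}
\frac{\beta'}{1-\varepsilon}\le\Big(\kappa-\frac1q\Big)\frac{A}{1+Aa_*},\qquad Aa_*\le1,\qquad 2Ca_*\le\frac{\varepsilon A}3 .
\end{equation}
Here $\beta'=\beta+2a_*B^2$, and $C$ is the constant of Lemma~\ref{lem:norm}. If $\bar a>a_*$, then $R$ is bounded below by a constant and the theorem is trivial. So assume $\bar a\le a_*$.

Let $\Pi_t$ be the projection onto the centered ball of radius $r_t=((1-\varepsilon)\Gamma_t)^{-1/q}$. Using the same indices as SGD, define
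\[
\tilde w_0=w_0,\qquad \tilde w_t=\Pi_t\big(\tilde w_{t-1}-\eta_tg(\tilde w_{t-1};z_{i_t})\big).
\]
Denote its direction by $\tilde v_t$ and its gap by $\tilde\Delta_t$. Its effective stepsize satisfies
\[
\eta_t\|\tilde w_{t-1}\|^q\le b_t:=\eta_tr_{t-1}^q=\frac{a_t}{1-\varepsilon}\le2a_*,
\]
so Lemma~\ref{lem:norm} applies at every step. It gives
$\|\tilde w_t\|^{-q}\le\max\{\|\tilde w_{t-1}\|^{-q}+C\eta_t,\ \Gamma_t\}$, and induction yields $\|\tilde w_t\|^{-q}\le C\Gamma_t$. Since $\Pi_t$ preserves directions, we obtain
\begin{equation}\label{eq:basic}
c\,r_t\le\|\tilde w_t\|\le r_t,\qquad |\tilde\Delta_t-\tilde\Delta_{t-1}|\le Ca_t .
\end{equation}

\subsection{Generalization Gap of the Projected Algorithm}

\begin{lemma}[Stability]\label{lem:stab}
Run the projected algorithm with the same indices on two datasets that differ only at position $i$. Then
\[
\E\sup_z|\ell(\tilde v_t;z)-\ell(\tilde v_t';z)|\le C\cS_t,\qquad\text{where }\cS_t=\E\min\{1,G_t\}.
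\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first time $i$ is drawn, and let $d_t=\|\tilde w_t-\tilde w_t'\|/r_t$. Then $d_t=0$ for $t<\tau$. After division by $r_{t-1}$, step $t$ is a gradient step of size $b_t$ started in the unit ball. Let $d^+$ be the distance between the two rescaled points after this step and before projection.

If $i_t=i$, then $d^+\le d_{t-1}+2Lb_t$. If $i_t\neq i$, Assumption~\ref{as:2} gives
\begin{align*}
(d^+)^2&\le(1+2\beta b_t+2B^2b_t^2)d_{t-1}^2+2\gamma b_td_{t-1}+2J^2b_t^2\\
&\le(e^{\beta'b_t}d_{t-1}+\gamma b_t)^2+2J^2b_t^2 .
\end{align*}
Projection is non-expansive, so $d_t\le(\Gamma_t/\Gamma_{t-1})^{1/q}d^+$. By \eqref{eq:choice} and $\log(1+Aa_t)\ge Aa_t/(1+Aa_*)$, we have $e^{\beta'b_t}\le(\Gamma_t/\Gamma_{t-1})^{\kappa-1/q}$. In both cases, $e_t=d_t\Gamma_t^{-\kappa}$ therefore satisfies $e_t^2\le(e_{t-1}+f_t)^2+j_t^2$, where
\[
f_t=(\gamma+2L\one\{i_t=i\})\,b_t\Gamma_{t-1}^{-\kappa},\qquad j_t=\sqrt2Jb_t\Gamma_{t-1}^{-\kappa}.
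\]
Induction from $e_{\tau-1}=0$ gives $e_t\le\sum_{s=\tau}^tf_s+(\sum_{s=\tau}^tj_s^2)^{1/2}$.

For $u\in\{\kappa,2\kappa\}$, the bound $Aa_s\le1$ implies $a_s\Gamma_{s-1}^{-u}\le C(\Gamma_{s-1}^{-u}-\Gamma_s^{-u})$ and $\Gamma_\tau\le2\Gamma_{\tau-1}$. Hence $\sum_{s=\tau}^ta_s\Gamma_{s-1}^{-u}\le C\Gamma_\tau^{-u}$. Given $\tau$, each later index equals $i$ with probability $1/n$. On $\{\tau\le t\}$ we conclude that
\[
\E[e_t\mid\tau]\le C\Gamma_\tau^{-\kappa}\Big(\gamma+a_\tau+\frac1n+J\sqrt{\bar a_\tau}\Big).
\]
Thus $\E[d_t\mid\tau]\le CG_t$. By \eqref{eq:dir} and \eqref{eq:basic}, the loss difference is at most $C\min\{1,d_t\}$. Take expectations, first conditionally on $\tau$.
\end{proof}

\begin{lemma}[Gap Along the Trajectory]\label{lem:gap}
Both $|\E\tilde\Delta_T|$ and $\E\max_{t\le T}|\tilde\Delta_t|^3$ are at most
\[
C\,\E\log(1+G_T)+C(1+\log\Gamma_T)/n .
\]
\end{lemma}

\begin{proof}
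Put $f(S,z)=\cL(\tilde v_t(S))-\ell(\tilde v_t(S);z)$, so that $|f|\le L/H$ and $\tilde\Delta_t=\frac1n\sum_if(S,z_i)$. Let $S^i$ be $S$ with $z_i$ replaced by an independent copy. Integrating over $z_i$ shows that
\[
\E f(S^i,z_i)=0,\qquad \E[f(S^i,z_i)f(S^i,z_j)]=0\quad(j\ne i).
\]
By Lemma~\ref{lem:stab}, replacing $S^i$ by $S$ changes each expectation by at most $C\cS_t$. Consequently,
\begin{equation}\label{eq:mom}
|\E\tilde\Delta_t|\le C\cS_t,\qquad \E\tilde\Delta_t^2\le C(1/n+\cS_t).
\end{equation}
The first claim follows because $\min\{1,x\}\le2\log(1+x)$.

For the second, use $\big||x|^3-|y|^3\big|\le\frac32|x-y|(x^2+y^2)$ and \eqref{eq:basic} to get
\[
\max_{t\le T}|\tilde\Delta_t|^3\le|\tilde\Delta_0|^3+C\sum_{t=1}^Ta_t(\tilde\Delta_{t-1}^2+\tilde\Delta_t^2).
\]
Since $\cS_0=0$ and $\cS_t$ is non-decreasing, \eqref{eq:mom} bounds the expectation by $C/n+C\sum_ta_t(1/n+\cS_t)$. Here $\sum_ta_t\le C\log\Gamma_T$. Also $G_{t-1}\le(1+Aa_t)^{-\kappa}G_t$, so
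\[
\log(1+G_t)-\log(1+G_{t-1})\ge\frac{G_t-G_{t-1}}{1+G_t}\ge c\,a_t\min\{1,G_t\}.
\]
Summing gives $\sum_ta_t\cS_t\le C\,\E\log(1+G_T)$.
\end{proof}

\subsection{Removing the Projection}

Given $S$, the process
\[
Z_t=\sum_{s\le t}\eta_s\big(\hL(\tilde v_{s-1})-\ell(\tilde v_{s-1};z_{i_s})\big)
\]
is a martingale whose increments are bounded by $\eta_sL/H$. Let $\mathcal E$ be the event that
\[
|\tilde\Delta_t|\le\varepsilon\lambda/3\quad\text{and}\quad HqZ_t\le\varepsilon\Gamma_t/3\qquad\text{for all }t\le T .
\]

\begin{lemma}\label{lem:inactive}
We have $\PP(\mathcal E^c)\le CR$. On $\mathcal E$, $w_t=\tilde w_t$ for all $t\le\min\{T,T_\lambda\}$.
\end{lemma}

\begin{proof}
By Markov's inequality and Lemma~\ref{lem:gap}, the first condition fails with probability at most $CR$. For the second, we use the maximal Azuma--Hoeffding inequality: a martingale started at zero with increments bounded by $u_s$ exceeds $x>0$ by time $N$ with probability at most $\exp(-x^2/(2\sum_{s\le N}u_s^2))$.

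For each integer $0\le j\le\log_2\Gamma_T$, let $N_j$ be the last $t\le T$ with $\Gamma_t<2^{j+1}$. Since $\eta_s\le\bar a\Gamma_{s-1}$, we have $\sum_{s\le N_j}\eta_s^2\le\bar a\,4^{j+1}/A$. Hence
\[
\PP\Big(\max_{t\le N_j}HqZ_t>\varepsilon2^j/3\Big)\le e^{-c/\bar a}.
\]
A union bound over $j$ proves the first claim.

Now work on $\mathcal E$. Let $t\le\min\{T,T_\lambda\}$, and suppose the two trajectories agree before time $t$. For $s<t$, at least one of $\cL(v_s)$ and $\hL(v_s)$ is at least $\lambda$, so $\hL(v_s)\ge(1-\varepsilon/3)\lambda$. Summing Lemma~\ref{lem:norm} and using \eqref{eq:choice},
\begin{align*}
\|w_t\|^{-q}&\ge1+Hq\sum_{s\le t}\eta_s\hL(v_{s-1})-HqZ_t-\frac{\varepsilon A}3\sum_{s\le t}\eta_s\\
&\ge1+\Big(1-\frac{2\varepsilon}3\Big)(\Gamma_t-1)-\frac\varepsilon3\Gamma_t\ \ge\ (1-\varepsilon)\Gamma_t .
\end{align*}
Thus $\|w_t\|\le r_t$, and $\tilde w_t=w_t$.
\end{proof}

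Both gaps are bounded by $L/H$ in absolute value. Lemma~\ref{lem:inactive} therefore gives
\begin{align*}
|\E\Delta_T|&\le|\E\tilde\Delta_T|+\frac{2L}H\big(\PP(\mathcal E^c)+\PP(T_\lambda<T)\big),\\
\E\max_{t\le\min\{T,T_\lambda\}}|\Delta_t|^3&\le\E\max_{t\le T}|\tilde\Delta_t|^3+(L/H)^3\,\PP(\mathcal E^c).
\end{align*}
Together with Lemma~\ref{lem:gap}, this proves Theorem~\ref{thm:main}.\qed

\section{Proofs of the Corollaries and of Proposition~\ref{prop:ass}}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:poly}}

Write $\eta_t=\eta t^p/\max\{t,W\}$. Then $t\eta_t/(p+1)\le\sum_{s\le t}\eta_s\le Ct^p$, and $\eta_t\le2^p\eta_{t-1}$ for $t\ge2$. It follows that $\Gamma_{t-1}\ge c(1+t\eta_t)$ and
\begin{equation}\label{eq:poly}
ct^p\min\Big\{1,\frac tW\Big\}\le\Gamma_t\le Ct^p,\qquad
\frac{c}{\max\{t,W\}}\le a_t\le C\min\Big\{\frac1t,\frac{t^p}W\Big\}.
\end{equation}
In particular, $\bar a_t\le C/t$ and $\bar a\le CW^{-1/(p+1)}$. Hence $e^{-c/\bar a}\le C/n$, and the second summand of $R$ is at most $C\log(2T)/n\le CK_m(T)/n$.

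Let $k_1,k_2,k_3$ be the three terms of $K_m(T)$, and let $(u_1,u_2,u_3)=(m+1,m+\frac12,m)$. Then
\begin{equation}\label{eq:three}
\Big(\frac Tt\Big)^m\Big(\frac1t+\frac J{\sqrt t}+\gamma\Big)=\sum_{j=1}^3\Big(\frac{k_j}t\Big)^{u_j}.
\end{equation}
The function $\log(1+x)$ is subadditive, and $\log(1+bx)\le b\log(1+x)$ for $b\ge1$. On $\{\tau=t\}$, \eqref{eq:poly} therefore gives
\[
\log(1+G_T)\le\kappa\log\max\{1,W/t\}+C(1+t/n)\sum_j\log\big(1+(k_j/t)^{u_j}\big).
\]
The first term has expectation at most $\kappa W/n$. For the rest, note that $\PP(\tau=t)(1+t/n)\le(C/n)e^{-t/(2n)}$. If $u_j>1$, the $j$-th term contributes at most
\[
\frac Cn\int_0^\infty\log\big(1+(k_j/t)^{u_j}\big)\,dt\le\frac{Ck_j}n .
\]
This covers the cases $m>1$ and $J=\gamma=0$. If $m<1$, use $\log(1+x^{u_j})\le Cx^m$ instead. The contribution is then at most $\frac Cn\sum_te^{-t/(2n)}(k_j/t)^m\le C(k_j/n)^m$.\qed

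\subsection{Proof of Corollary~\ref{cor:nowarm}}

Since $J=0$, we have $g=\nabla\ell$, and $g$ is $B'$-Lipschitz on the ball of radius $2$, where $B'=\max\{2^qB,L\}$. For unit $v$,
\[
0\le\ell(v-g(v)/B')\le\ell(v)-\|g(v)\|^2/(2B').
\]
Take $\kappa=m/p$ and $\eta_*=\min\{a_*,H/B'\}$. By \eqref{eq:norm}, no step increases the norm, so all effective stepsizes are at most $a_*$.

Repeat Appendix~\ref{app:main}, but project only at times $t\ge t_0=\lceil C'\log^{1/p}n\rceil$. The proof of Lemma~\ref{lem:stab} is unchanged on $\{\tau>t_0\}$, so $\cS_t$ is replaced by $\cS_t+t_0/n$. In Lemma~\ref{lem:gap}, bound the first $t_0$ increments of $\tilde\Delta_t$ by a constant, and use $\cS_t\le t_0/n$ for those times. The bound of that lemma grows by at most $C(t_0+\log\Gamma_T)t_0/n$.

In Lemma~\ref{lem:inactive}, the condition on $Z_t$ is now needed only for $t\ge t_0$. At a given $t$, it fails with probability at most
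\[
\exp\Big(-c\Big(\sum_{s\le t}\eta_s\Big)^2\Big/\sum_{s\le t}\eta_s^2\Big)\le e^{-ct^p}.
\]
For large $C'$, these probabilities sum to at most $1/n$. Finally, the estimate of $\E\log(1+G_T)$ in the preceding proof applies with $W=1$, and $(t_0+\log\Gamma_T)t_0\le C(t_0^2+T^{m/(m+1)})$.\qed

\subsection{Proof of Proposition~\ref{prop:ass}}

(a) Fix $z$. For unit $v,v'$ with $d=\|v-v'\|$, we have $\|g(v)-g(v')\|\le\beta_0d+2\gamma_0$. The function $\ell-\bar\ell$ is $\gamma_0$-Lipschitz in geodesic distance on the sphere, so
\[
|\ell(v')-\ell(v)-\langle g(v),v'-v\rangle|\le\beta_0d^2/2+3\gamma_0d .
\]
Assumption~\ref{as:1} gives $H(\ell(v')-\ell(v))=\langle g(v),v'-v\rangle+\langle g(v')-g(v),v'\rangle$. Combining these,
\[
(H-1)\langle g(v),v'-v\rangle\le\beta_0d+2\gamma_0+H(\beta_0d^2/2+3\gamma_0d).
\]
Let $g^\perp$ be the component of $g(v)$ orthogonal to $v$. Rotating $v$ toward $g^\perp$ to a distance $d\le1$ gives $\langle g(v),v'-v\rangle\ge\|g^\perp\|d-Ld^2$. Take $d=\sqrt{\gamma_0}$, or let $d\to0$ if $\gamma_0=0$. This yields
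\begin{equation}\label{eq:perp}
(H-1)\|g^\perp\|\le\beta_0+C\sqrt{\gamma_0}.
\end{equation}

By homogeneity, it suffices to check Assumption~\ref{as:2} for $w=v$ and $w'=sv'$, with arbitrary unit $v,v'$ and $s\in[0,1]$. Then $D^2:=\|w-w'\|^2=(1-s)^2+sd^2$, and
\[
g(w)-g(w')=(1-s^{H-1})g(v)+s^{H-1}(g(v)-g(v')).
\]
The second term has norm at most $\beta_0D+2\gamma_0$. The first has norm at most $(H-1)LD$. Since $\ell(v)\ge0$, the inner product of the first term with $w-w'$ is at least
\[
-(H-1)(1-s)\,sd\,\|g^\perp\|\ge-\tfrac12(H-1)\|g^\perp\|D^2 .
\]
Now apply \eqref{eq:perp}.

(b) On the unit ball, $\ell+\frac\beta2\|w\|^2$ is a maximum of two convex functions, and $g+\beta w$ is the gradient of an active one. Monotonicity of subgradients gives the second inequality of Assumption~\ref{as:2}. The first follows from $\|g\|\le L$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

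The loss records the samples drawn in the first $k$ steps and encodes them in a short vector. Negative curvature then amplifies this vector until it lowers the loss of every recorded sample by a constant.

\subsection{Construction}

We may assume $\varepsilon<m_0/(2m_0+2)$. We choose a small $\delta>0$ first and a large $n_0$ afterwards. Constants in $O(\cdot)$ do not depend on $\delta$. The notation $o(1)$ refers to $n\to\infty$ at fixed $\delta$, uniformly in $T,J,\gamma$. Constants $c$ may depend on $\delta$. Set
\begin{gather*}
k=\lfloor T^{-\varepsilon}K_{m_0}(T)\rfloor,\qquad \zeta=\sqrt\delta,\qquad \nu=T^{-\zeta},\qquad\theta=\nu^2/k,\qquad \Lambda=(p/A)\log T,\\
t_1=\lfloor kT^{3\zeta}\rfloor,\qquad t_2=\lfloor kT^{6\zeta}\rfloor,\qquad \mu=H\lambda+\beta-C_1\delta,
\end{gather*}
where $C_1$ is fixed below. Since $\lfloor T^\varepsilon\rfloor\le k\le3T^{1-\varepsilon}$, we have $k\ge W$ and $2t_2\le T$.

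Let $z$ be uniform on $[2n]$. A weight has coordinates $(\rho,\xi,x,y)$, where $\rho,\xi\in\mathbb R$ and $x\in\mathbb R^{2n}$. The part $y=(y^0,\dots,y^T)$ consists of $T+1$ blocks, each indexed by the subsets $Q\subseteq[2n]$. Let $P_z$ keep the coordinates of $y$ with $z\in Q$. Start at $w_0=(1,0,0,0)$.

Fix a smooth non-increasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\bar\chi=1-\chi$ and $\vartheta=\frac\pi2\bar\chi$. Define
\[
\omega(\xi)=\frac1\zeta\Big(\frac\xi\delta-\frac{\log k}{\log T}\Big),\qquad
\varphi_Q(u)=\prod_{z\in Q}\sin\vartheta(u_z)\prod_{z\notin Q}\cos\vartheta(u_z).
\]
The vector $\varphi(u)$ is non-negative and has norm one. Its first two derivatives are bounded independently of $n$. Indeed, with respect to the angles, the vectors $\varphi$, $\partial_z\varphi$ and $\partial_z\partial_{z'}\varphi$ $(z<z')$ are orthonormal, and $\partial_z^2\varphi=-\varphi$. The first and second derivatives along a unit direction thus have norms at most $1$ and $\sqrt3$. The coordinatewise map $\vartheta$ has bounded derivatives as well.

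Let $\psi=\psi_7-(\psi_1+\dots+\psi_6)$, where $y_-$ denotes the negative part of $y$ and
\begin{align*}
\psi_1&=\delta\xi/\Lambda&&\text{(clock)},\\
\psi_2&=\nu\,\chi(\omega(\xi))\,x_z&&\text{(recorder)},\\
\psi_3&=\nu\theta\,\bar\chi(\omega(\xi)-3)\,\bar\chi(4\rho)\,\chi(\|y\|^2/\theta^2)\,\big\langle y^0,\varphi\big(x/(\theta\rho)\big)\big\rangle&&\text{(encoder)},\\
\psi_4&=\frac\mu2\int_0^{\|y\|^2}\chi(r/\delta^2)\,dr&&\text{(amplifier)},\\
\psi_5&=\delta^3\,\bar\chi(16\|P_zy\|^2/\delta^2)&&\text{(reward)},\\
\psi_6&=\delta\gamma\|y\|,\qquad\psi_7=\delta J\|y_-\|&&\text{(kinks)}.
\end{align*}
Here $\psi_3=0$ for $\rho\le1/4$. Let $\psi'$ be the termwise gradient, with two conventions. At $y=0$, use $0$ for $\psi_6$. At $y\ge0$, use $-\delta Je(y)$ for $\psi_7$. If $y^0\ne0$ and some block vanishes, $e(y)$ is $y^0/\|y^0\|$ placed in the first vanishing block; otherwise $e(y)=0$. This is a subgradient of the convex function $\psi_7$, because $e(y)\ge0$, $\|e(y)\|\le1$ and $\langle e(y),y\rangle=0$.

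For unit $v$, define
\[
\ell(v;z)=\lambda+C_0\delta+\psi(v;z),\qquad
g(v;z)=\big(H\ell(v;z)-\langle\psi'(v;z),v\rangle\big)v+\psi'(v;z).
\]
Extend $\ell$ and $g$ homogeneously, with degrees $H$ and $H-1$. Then $g=\nabla\ell$ almost everywhere, and everywhere if $J=\gamma=0$.

\subsection{Verification of the Assumptions}

The function $\Psi(y,u)=\chi(\|y\|^2)\langle y^0,\varphi(u)\rangle$ and its first two derivatives are bounded. The encoder is $\nu\theta^2\Psi(y/\theta,x/(\theta\rho))$ times two cutoffs, whose derivatives are bounded in terms of $\delta$. Hence $\psi_2$ and $\psi_3$ are $o(1)$ on the unit ball, together with their first two derivatives. Direct differentiation gives
\[
\nabla^2\psi_4\preceq\mu I,\qquad\|\nabla^2\psi_4\|=O(1),\qquad\|\nabla^2\psi_5\|=O(\delta),\qquad|\psi|+\|\psi'\|=O(\delta).
\]
A suitable $C_0$ gives $\lambda\le\ell\le\lambda+O(\delta)$ on the sphere. Assumption~\ref{as:1} holds with $L=O(1)$.

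For smooth $f$, the Hessian of $\|w\|^Hf(w/\|w\|)$ at a unit vector $v$ equals
\[
(I-vv^\top)\nabla^2f(v)(I-vv^\top)+O(|f(v)|+\|\nabla f(v)\|).
\]
The Hessian of $\lambda\|w\|^H$ there is at least $H\lambda I$. So the part of $\ell$ without $\psi_6,\psi_7$ has a Hessian of norm $O(1)$ that is at least $-(\beta-C_1\delta+O(\delta))I$. Both bounds extend to the unit ball by homogeneity.

The terms $\psi_6$ and $\psi_7$ contribute vectors of norm at most $H\delta\gamma$ and $H\delta J$ to $g$. The contribution of $\psi_7$ to $\ell$ is $\delta J\,UV$, with $U=\|w\|^{H-1}$ and $V=\|y_-\|$. On the unit ball, these factors are non-negative and convex, with Lipschitz constants $H-1$ and $1$. Denoting their values at $w'$ by primes, we have
\begin{align*}
U'V'-UV&=U(V'-V)+V(U'-U)+(U'-U)(V'-V)\\
&\ge\langle U\partial V+V\nabla U,\,w'-w\rangle-(H-1)\|w'-w\|^2 ,
\end{align*}
where $\partial V$ is the chosen subgradient. Adding the same inequality with $w,w'$ exchanged shows that $\psi_7$ costs $O(\delta)$ in $\beta$ and nothing in $\gamma$.

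Choose $C_1$ to absorb the $O(\delta)$ terms, and take $\delta\le1/(4H)$. Then $2H\delta\gamma\le\gamma$ and $2H\delta(\gamma+J)\le J$. Assumption~\ref{as:2} follows, and $L,B$ depend only on $H,\lambda,\beta$.

\subsection{The Trajectory}

\textbf{Effective stepsize.}
By \eqref{eq:poly}, $\bar a=o(1)$. Since $\ell=\lambda+O(\delta)$ on the sphere, Lemma~\ref{lem:norm} and induction give $\|w_t\|^{-q}=(1+O(\delta))\Gamma_t$. Factoring out the multiple of $v$ in $g$, we can write the update as
\[
v_t=\frac{v_{t-1}+\alpha_tF_t}{N_t},\qquad F_t=-\psi'(v_{t-1};z_{i_t}),\qquad\alpha_t=(1+O(\delta))a_t,
\]
where the normalizing factor satisfies $N_t\le1+O(\delta)\alpha_t$. We call $F_t$ the force. Since $A\sum_{s\le t}a_s=(1+o(1))\log\Gamma_t$ and $\log W=o(\log T)$, \eqref{eq:poly} gives
\begin{equation}\label{eq:time}
\alpha_t\ge\frac c{\max\{t,W\}},\qquad\sum_{s\le t}\alpha_s=\frac pA\big(\log t+O(\delta\log T)\big).
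\end{equation}

\textbf{The force on $y$.}
Whenever $y\ge0$, it equals
\begin{equation}\label{eq:force}
My+\nu\theta\,\bar\chi(\omega-3)\,\bar\chi(4\rho)\,\chi(\|y\|^2/\theta^2)\,\varphi^0+\delta\gamma\frac y{\|y\|}+\delta Je(y).
\end{equation}
Here $\varphi^0$ is $\varphi(x/(\theta\rho))$ placed in block $0$, and $y/\|y\|=0$ at $y=0$. The diagonal matrix $M$ has three parts:
\begin{itemize}
\item $\mu\chi(\|y\|^2/\delta^2)I$, from $\psi_4$;
\item a non-negative multiple of $P_z$, from $\psi_5$, which vanishes if $\|y\|\le\delta/4$;
\item $O(\nu)I$, from $\psi_3$, which vanishes if $\|y\|\ge\sqrt2\theta$.
\end{itemize}
Thus $M\succeq0$ always, and $M\succeq(\mu-\delta)I$ if $\|y\|\le\delta$. All terms of \eqref{eq:force} are non-negative, so $y_t\ge0$ for all $t$.

By the bound on $N_t$, we have $\|y_t\|\ge\|y_{t-1}\|$ if $\|y_{t-1}\|\le\delta$, and $\|y_t\|\ge\|y_{t-1}\|/2$ otherwise. Therefore
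\begin{equation}\label{eq:stay}
\|y_t\|\ge\min\{\|y_s\|,\delta/2\}\qquad\text{for all }t\ge s .
\end{equation}
In particular, once $\|y\|>\delta/4$, the encoder vanishes near all later iterates. Let $t_*$ be the first $t\le T$ with $\|y_t\|\ge\delta$, and let $t_*=\infty$ if there is none.

\begin{lemma}[Recording and Encoding]\label{lem:phase}
The following hold up to time $\min\{t_*,T\}$.

(i) The encoder exerts no force on $(\rho,x)$. Moreover, $F_t\ge0$, $\rho_t=1-O(\delta^2)$, and
\begin{equation}\label{eq:gnom}
v_t/\rho_t=v_{t-1}/\rho_{t-1}+\alpha_tF_t/\rho_{t-1}.
\end{equation}
(ii) The factor $\chi(\omega)$ is $1$ in steps $t\le k$ and $0$ in steps $t>t_1$. The factor $\bar\chi(\omega-3)$ is $0$ in steps $t\le t_1$ and $1$ in steps $t>t_2$.

(iii) We have $y_t=0$ for $t\le t_1$, and $x_t/(\theta\rho_t)$ equals a fixed vector $u^*$ for $t\ge t_1$.
\end{lemma}

\begin{proof}
We use induction on the first assertion of (i). Suppose it holds in steps $1,\dots,t$, where $0\le t\le\min\{t_*,T\}$. In those steps, the force on $\rho$ is zero, the force on $\xi$ is $(1+o(1))\delta/\Lambda$, and the force on $x$ is $\nu\chi(\omega)$ in the sampled coordinate. With \eqref{eq:force}, this gives $F_s\ge0$, $v_s\ge0$, $N_s\ge1$ and \eqref{eq:gnom} for $s\le t$.

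By \eqref{eq:time}, $\xi_s=O(\delta)$ and $\|x_s\|=o(1)$. Also $\|y_s\|\le2\delta$, so $\rho_s=1-O(\delta^2)$. Summing the $\xi$-coordinate of \eqref{eq:gnom} now gives
\[
\omega(\xi_{s-1})=\frac{\log(s/k)}{\zeta\log T}+O(\zeta),\qquad1\le s\le t+1 .
\]
This proves (ii) through step $t+1$, and hence (iii) through time $t$.

It remains to treat the encoder in step $t+1$. If $t+1\le t_1$ or $\|y_t\|>\delta/4$, it exerts no force. Otherwise, \eqref{eq:stay} shows that $\|y_s\|\le\delta/4$ for all $s\le t$, so $M$ has been a multiple of the identity throughout. By \eqref{eq:force} and (iii), every block of $y_t$ is then a multiple of $\varphi(u^*)$. Since $\|\varphi\|\equiv1$, every first derivative of $\varphi$ at $u^*$ is orthogonal to $y_t^0$. The factor $\bar\chi(4\rho)$ is constant near $\rho_t$. The force on $(\rho,x)$ is therefore zero.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
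For every dataset and index sequence, $t_*\le T$.
\end{lemma}

\begin{proof}
Suppose not, and put $\hat y_t=y_t/\rho_t$. By \eqref{eq:gnom}, every coordinate of $\hat y_t$ is non-decreasing. Consider the steps $t_2<t\le2t_2$, in which $\alpha_t\ge c/t_2$.

Either $\|y\|$ exceeds $\theta$ by time $2t_2$, or each of these steps adds at least $\alpha_t\nu\theta\varphi(u^*)$ to block $0$ of $\hat y$. In both cases, $\|\hat y_{2t_2}\|\ge c\nu\theta$.

Only the encoder can move $y$ away from zero, so $y^0\ne0$ after the first of these steps. In each remaining step, the third term of \eqref{eq:force} increases $\|\hat y\|$ by at least $\alpha_t\delta\gamma$. The fourth fills a new block with a vector of norm at least $\alpha_t\delta J$. An empty block is always available, since each step fills at most one. Altogether,
\[
\|\hat y_{2t_2}\|\ge c\Big(\nu\theta+\gamma+\frac J{\sqrt{t_2}}\Big)\ge cT^{-3\zeta}\Big(\frac1k+\frac J{\sqrt k}+\gamma\Big).
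\]
Each later step multiplies $\|\hat y\|$ by at least $1+(\mu-\delta)\alpha_t$. We have $(\mu-\delta)p/A=m_0-O(\delta)$ and $\max_t\alpha_t=o(1)$. By \eqref{eq:time},
\[
\|\hat y_T\|\ge T^{-O(\zeta)}\Big(\frac Tk\Big)^{m_0}\Big(\frac1k+\frac J{\sqrt k}+\gamma\Big)\ge T^{\varepsilon m_0-O(\zeta)} .
\]
The last step uses \eqref{eq:three} with $m=m_0$ and $\max_jk_j\ge T^\varepsilon k/3$. For small $\delta$, the right side exceeds $1$. This contradicts $\|\hat y_T\|\le2\delta$.
\end{proof}

\subsection{Generalization Gap}

Identify $S$ with its set of symbols, and let $I\subseteq S$ be the set of symbols drawn in the first $k$ steps. By Lemma~\ref{lem:phase} and \eqref{eq:time}, $u^*_z\ge c\nu/(k\theta)=c/\nu\ge2$ for $z\in I$, while $u_z^*=0$ for $z\notin S$. Hence $\varphi(u^*)$ is supported on the sets $Q$ with $I\subseteq Q\subseteq S$.

Every term of \eqref{eq:force} preserves this support, and the encoder is inactive after $t_*$. Thus $P_zy_T=y_T$ for $z\in I$, and $P_zy_T=0$ for $z\notin S$. Lemma~\ref{lem:amp} and \eqref{eq:stay} give $\|y_T\|\ge\delta/2$. Only the recorder ever exerts a force on $x$, so $x_T$ is non-negative and vanishes outside $S$.

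The loss $\ell(v_T;z)$ depends on $z$ only through $-f(z)$, where $f(z)=\psi_2(v_T;z)+\psi_5(v_T;z)$. We have shown that $f\ge0$, that $f=0$ outside $S$, and that $f\ge\delta^3$ on $I$. Each symbol of $S$ has empirical frequency $\hat p_z\ge1/n$. Therefore
\[
\Delta_T=\sum_{z\in S}f(z)\Big(\hat p_z-\frac1{2n}\Big)\ge\frac{\delta^3|I|}{2n}.
\]
Two different steps draw the same symbol with probability at most $2/n$. So step $j$ draws a new symbol with probability at least $1/2$ whenever $j\le n/4+1$. It follows that $\E|I|\ge\frac12\min\{k,n/4\}$, which proves Theorem~\ref{thm:lower}.\qed

\end{document}
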